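# The Data Cost of Inference Without Saving the Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor, how much extra data an inference algorithm may need because its memory is bounded. The unknown is one of at most \(2^n\) known maps on \(n\)-bit strings. Samples are noiseless and come independently from a known distribution. Only the memory kept between samples is counted; computation is free. With \(S\) bits, where \(n^2e^{2\sqrt{\ln n}}\le S\le 2^n\), every such class can be identified with bounded error from
\[
O\bigl(\min\{\sqrt{\ln n},\ \ln n/\ln\ln S\}\bigr)
\]
times the number of samples used by the best unrestricted algorithm for that class. This factor is necessary for some class. Thus nearly quadratic memory always comes within \(O(\sqrt{\log n})\) of optimal data efficiency, while a constant factor for all classes requires \(2^{n^{\Omega(1)}}\) bits. The same factor governs prediction under an arbitrary prior and the average time to identification in the limit.

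## 1. Introduction

An inference algorithm should waste none of its data, and it should not have to keep that data. Flanagan (1986) met both demands for the problem of inferring a bijection from subsets and their images. His algorithm is optimally data efficient in the sense of Gold (1967), yet it stores only two partitions. He closed by asking for efficient representations of knowledge in more general domains. This paper determines how far the two demands are compatible in an arbitrary finite domain, when efficiency is measured by space.

The problem can be pictured with a variant of Flanagan's box. The box has \(n\) switches and \(n\) lights, and its circuit is one of \(2^n\) listed in a catalogue. We watch random settings of the switches and may write only in a small notebook. Settings that contradict our current guess are rare enough to be recorded. Settings that confirm it are far too numerous. Later we may learn that a few of the confirmations were important, and then we must wait for them to recur. How much longer must we watch than an observer who records everything?

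Let \(T\) be the number of samples that this second observer needs to name the circuit with probability \(2/3\), and let \(T_S\) be the number needed with \(S\) bits. Throughout the paper \(n\) is sufficiently large and
\[
n^2e^{2\sqrt{\ln n}}\le S\le 2^n,\qquad
\kappa=\min\Bigl\{\sqrt{\ln n},\ \frac{\ln n}{\ln\ln S}\Bigr\}. \tag{1}
\]
Our main result (Theorems 2 and 3) is that, for noiseless samples from a known distribution,
\[
\max_{\text{domains of size }n}\ \frac{T_S}{T}=\Theta(\kappa). \tag{2}
\]
The ratio is therefore of order \(\sqrt{\log n}\) for all memories from \(n^{2+o(1)}\) up to \(\exp(\exp\sqrt{\ln n})\) bits. It is bounded only when \(S=2^{n^{\Omega(1)}}\). Theorem 1 shows that the same slowdown suffices to match the Bayes prediction error under any prior, apart from a factor \(1+\gamma\) and a small additive term. Theorem 4 compares a single bounded-memory algorithm, for every target at once, with Flanagan's average number of samples. Our algorithms are branching programs, and we make no claim about their running time.

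Space-bounded learning was studied early by Floyd (1989), and boosting by filtering gives general space-efficient learners (Schapire, 1990; Freund, 1995). The halving method (Barzdin and Freivald, 1972; Littlestone, 1988) gives \(T_S=O(nT)\) with \(O(n^2)\) bits. We know of no better general bound in the literature. Gonen, Lovett, and Moshkovitz (2020) work in our model and relate memory to statistical query dimension, with polynomial losses in the number of samples.

In the other direction, Raz (2016), answering Steinhardt, Valiant, and Wager (2016), proved that learning parities with \(n^2/25\) bits takes exponentially many samples. So the exponent 2 in (1) cannot be lowered. His bound and its noiseless successors, such as Garg, Raz, and Tal (2018) and Brown, Bun, and Smith (2022), concern memory at most quadratic in \(n\). Our lower bound holds up to exponential memory. The absence of noise is essential to our upper bound, since parities observed with bias \(\varepsilon\) need \(\Omega(n^2/\varepsilon)\) bits or exponentially many samples (Garg, Kothari, Liu, and Raz, 2021).

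## 2. Definitions and Notation

A *domain of size \(n\)* consists of a distribution \(D\) with support \(X\subseteq\{0,1\}^n\) and a class \(\mathcal F\) of between 2 and \(2^n\) maps from \(X\) to \(\{0,1\}^n\). A *sample* of the target \(f\in\mathcal F\) is a pair \((x,f(x))\) with \(x\) drawn from \(D\). Samples are independent. The *error* of a map \(\hat f\) is \(D\{x:\hat f(x)\ne f(x)\}\).

An *\(S\)-bit algorithm* has \(2^S\) states. Its next state is an arbitrary function of its present state, the present sample, and the index of that sample. Its output is a function of its last state. These functions may depend on the domain. A randomized algorithm may also consult a random tape without charge. The lower bound allows this tape. In the upper bounds it will be removed, or reduced to a choice that fits in memory.

We use three measures of data complexity.

* \(T_S\) is the least \(t\) such that some \(S\)-bit algorithm reading \(t\) samples outputs \(f\) with probability at least \(2/3\), for every \(f\in\mathcal F\). Without a memory bound this number is \(T\).
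* \(L(f)\) is the expected number of samples of \(f\) until no other member of \(\mathcal F\) is consistent with them. This is the average studied by Flanagan.
* Given a prior on \(\mathcal F\), \(R(t)\) is the least expected error of an unrestricted algorithm reading \(t\) samples.

Entropy \(H\) and mutual information \(I\) use natural logarithms. We put \(\varphi(u)=u\ln(1/u)\), and use the elementary bounds
\[
u(1-u)\le\varphi(u)\le 1-u,\qquad \varphi(u)\le\lambda u+e^{-\lambda-1}\qquad(0\le u\le1,\ \lambda\ge 0). \tag{3}
\]
Implied constants are absolute unless indicated, and \(o(1)\) is uniform over domains as \(n\to\infty\).

## 3. Overview of the Inference Model

Fix a number \(t_0\ge n\) and put \(\mu=t_0D\). We let the tape attach to the samples the arrival times of a Poisson process of rate \(t_0\). In time \(a\), the points \(x\) then occur independent Poisson numbers of times, with means \(a\mu(x)\). Each instruction of our algorithms has a fixed time slot. An algorithm of total duration \(\theta\ge1\) is cut off after \(2\theta t_0\) samples, an event of probability \(e^{-\Omega(t_0)}\).

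The first task is to find a *reference map* \(g\) near the target. Write
\[
A=A_f=\{x:f(x)\ne g(x)\}.
\]

**Lemma 1.** *If \(f\) lies in a known class of at most \(2^\ell\) maps, with \(\ell\) a positive integer, then in time 1, storing at most \(\ell\) samples, one can find \(g\) such that for all \(u\ge\ell+1\),*
\[
\mathbb E\bigl[\mu(A)\,\mathbf 1_{\mu(A)>u}\bigr]\le(\ell+1)\,u\,e^{-u/(\ell+1)}.
\]

**Proof.** Divide the time into \(\ell+1\) equal slots. In each slot the candidate is the pointwise plurality vote of the maps consistent with the stored samples. Store the first sample in the slot that contradicts the candidate. If there is none, accept the candidate as \(g\). Each stored sample at least halves the consistent maps, so some candidate is accepted. A candidate that is wrong on mass \(v\) survives its slot with probability \(e^{-v/(\ell+1)}\), and \(ve^{-v/(\ell+1)}\) decreases for \(v\ge\ell+1\). Sum over the slots. ∎

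Call a sample *positive* if \(x\in A\) and *negative* otherwise. A *positive run of length \(a\) on \(\Gamma\subseteq X\)*, written \(P_a\), is the multiset of points of \(\Gamma\cap A\) that occur in time \(a\). A *negative run* \(N_a\) is defined in the same way from \(\Gamma\setminus A\). Unless stated otherwise, \(\Gamma=X\) and runs do not record labels. Given \(f\) and \(g\), the positive and negative runs from one interval are independent. When \(\mu(A)\) is small, positive runs can be stored whole. Negative runs in general cannot.

## 4. Deductions from Positive and Negative Samples

In this section \(g\) is fixed and \(f\) has an arbitrary prior. For data \(Z\) put
\[
p_x(Z)=\Pr(x\in A\mid Z),\qquad q_x=1-p_x,\qquad
\operatorname{err}(Z)=\mathbb E\sum_x\mu(x)\min(p_x,q_x).
\]
More data cannot increase \(\operatorname{err}\). Runs on a set \(\Gamma\) determined by \(Z\) are *fresh for \(Z\)* if, given \((f,Z)\), they are independent and have their defining Poisson laws.

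The next lemma is the standard formula for the information rate of a Poisson channel; see Guo, Shamai, and Verdú (2008).

**Lemma 2.** *Let \(P_a,N_b\) be fresh runs on \(\Gamma\), and let \(F(a,b)=H(f\mid Z,P_a,N_b)\). Then \(F\) is continuously differentiable, and*
\[
-\partial_aF=\mathbb E\sum_{x\in\Gamma}\mu(x)\varphi(p_x),\qquad
-\partial_bF=\mathbb E\sum_{x\in\Gamma}\mu(x)\varphi(q_x),
\]
*where \(p_x,q_x\) are computed from \((Z,P_a,N_b)\).*

**Proof.** Condition on the present data and extend the positive run by \(\delta\). The posterior depends only on the total counts. Up to \(O(\delta^2\ln(1/\delta))\), uniformly in the posterior, the entropy of the increment is
\[
\sum_{x\in\Gamma}\delta\mu(x)p_x\bigl(1-\ln(\delta\mu(x)p_x)\bigr).
\]
To the same accuracy, its entropy given \(f\) is \(\sum_{x\in\Gamma}\delta\mu(x)p_x(1-\ln(\delta\mu(x)))\). The difference is \(\delta\sum_{x\in\Gamma}\mu(x)\varphi(p_x)\), whose expectation is continuous in \((a,b)\). For the second formula, replace \(A\) by its complement. ∎

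**Lemma 3.** *For fresh runs on \(\Gamma\), and for \(C\ge2\) and \(\lambda\ge1\):*

*(a)* \(I(f;N_1\mid Z)\le\mathbb E\,\mu(A\cap\Gamma)\).

*(b)* \(H(f\mid Z,P_C)\le H(f\mid Z,N_1)+e^{-C/2}\,\mathbb E\,\mu(A\cap\Gamma)\).

*(c)* \(I(f;P_C\mid Z)\le C\bigl(\lambda\operatorname{err}(Z)+e^{-\lambda}\,\mathbb E\,\mu(\Gamma)\bigr)\).

**Proof.** Whatever data are conditioned on along with \(Z\), we have \(\mathbb E\sum_{x\in\Gamma}\mu(x)p_x=\mathbb E\,\mu(A\cap\Gamma)\). Part (a) follows by integrating \(\varphi(q)\le p\), and part (c) by integrating \(\varphi(p)\le\lambda\min(p,q)+e^{-\lambda}\).

For (b), we claim that \(p+q=1\) implies
\[
\varphi(q)\le C\varphi(p)+e^{-C/2}p .
\]
If \(p\le1/2\), then \(\varphi(q)\le p\le C\varphi(p)\). If \(p>1/2\), then (3) gives \(\varphi(q)\le Cq/2+e^{-C/2-1}\), where \(q/2\le\varphi(p)\) and \(e^{-1}<p\). This proves the claim. By Lemma 2, the derivative of \(F(Cs,1-s)\) with respect to \(s\) is at most \(e^{-C/2}\mathbb E\,\mu(A\cap\Gamma)\). Integrate from 0 to 1. ∎

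Part (b) says that positive samples can stand in for negative ones, at an exponentially small loss. Its proof is a Poisson form of the argument that the "more capable" ordering of channels (Körner and Marton, 1977) passes to products.

Put \(\psi(u,v)=u\ln(u/v)-u+v\). From \(\ln z\le z-1\) with \(z=\sqrt{v/u}\), we get \(\psi(u,v)\ge(\sqrt u-\sqrt v)^2\).

**Lemma 4.** *Let \(P_a\) be fresh for data \((Z,N)\), and write \(p_x=p_x(Z,P_a)\) and \(p'_x=p_x(Z,N,P_a)\). Then \(I(f;N\mid Z,P_a)\) is nonincreasing in \(a\). For every \(\tau>0\) there is an \(a\le\tau\) with*
\[
\mathbb E\sum_x\mu(x)\psi(p'_x,p_x)\le I(f;N\mid Z)/\tau. \tag{4}
\]
*For this \(a\) and every \(k>0\),*
\[
\mathbb E\,\mu\{x\in A:p_x<e^{-k-2}\}\le\operatorname{err}(N)+I(f;N\mid Z)/(\tau k). \tag{5}
\]

**Proof.** We have \(I(f;N\mid Z,P_a)=H(f\mid Z,P_a)-H(f\mid Z,N,P_a)\). By Lemma 2 this decreases at rate \(\mathbb E\sum_x\mu(x)(\varphi(p_x)-\varphi(p'_x))\). Since \(p_x=\mathbb E[p'_x\mid Z,P_a]\), the rate equals the left side of (4), which is nonnegative. The mean value theorem gives (4).

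The left side of (5) is the expected sum of \(\mu(x)p'_x\) over those \(x\) with \(p_x<e^{-k-2}\). The terms with \(p'_x\le1/2\) contribute at most \(\operatorname{err}(N)\). In every other term, \(\psi(p'_x,p_x)\ge p'_x(k+1-\ln2)\ge kp'_x\). ∎

Lemma 2 and inequality (4) also apply to labelled positive runs. To see this, take as points the pairs \((x,y)\) with \(y\ne g(x)\), give \((x,y)\) the mass \(\mu(x)\), and replace \(A\) by \(\{(x,f(x)):x\in A\}\).

## 5. Overview of the Algorithm

Put \(M=n\ln^2n\). Algorithm WATCH (Fig. 1) is given \(g\) and a prior under which \(\mu(A)\le M\) always. It keeps a record \(W\), and a *watched set* \(B\) that is determined by \(W\). Negative samples are stored only when they fall in \(B\). By Lemma 3(a), the information lost in a unit of time is at most the *unwatched mass*
\[
m=\mathbb E\,\mu(A\setminus B).
\]
The aim is to make \(m\) small while \(B\) stays small enough to watch.

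Let \(C=\lceil\sqrt{\ln n}\,\rceil\) and \(K=e^{k+2}\), with the other parameters as follows.

| | \(k\) | long rounds \(\nu_1\) | short rounds \(\nu_2\) |
|---|---|---|---|
| Case I: \(\ln\ln S<\sqrt{\ln n}\) | \(C\) | \(4C\) | \(5\) |
| Case II: otherwise | \(\frac12\ln S-2\) | \(0\) | \(\lceil2\ln n/\ln k\rceil\) |

```
Algorithm WATCH

 1. W = empty record, B = empty set
 2. In Case I, store a positive run U of length C     The reserve; not part of W
 3. Repeat ν1 times {                                 Long rounds
 4.     Add to W a negative run of length 1 on B      Watch
 5.     Repeat C times {
 6.         B' = PROBE(3/C)                           Enlarge the watched set
 7.         Add to W the part of U in B' - B          Open the reserve there
 8.         B = B' } }
 9. Repeat ν2 times {                                 Short rounds
10.     Add to W a negative run of length 1 on B
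11.     B = PROBE(1) }
12. Add to W a negative run of length 1 on B          Final watch

PROBE(τ): add to W a positive run of length a ≤ τ,
          and return B ∪ {x : p_x(W) ≥ 1/K}
```

**Figure 1**

The length \(a\) of each probe is the one supplied by Lemma 4, with \(Z=W\) and with \(N\) the complete negative run of the latest watch, including its discarded part. This length depends only on the prior and on the position in the program. The probabilities \(p_x(W)\) ignore the unopened part of \(U\).

A short round reduces the excess unwatched mass only by a factor of about \(\ln K\). The long rounds do better. When a region joins \(B\), its past negative samples are already lost, and line 7 substitutes reserved positive samples for them at no cost in time. Because the reserve is opened only inside \(B\), its remainder stays fresh. One reserve of length \(C\) therefore serves all the rounds, and gains a factor \(e^{-C/2}\) in each. Balancing \(C\) against \((\ln n)/C\) gives the square root.

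## 6. Operation of the Algorithm

**Lemma 5.** *Let \(r=\operatorname{err}(N_1)\), and let \(N^*\) be the complete negative run that occurs during line 12. Algorithm WATCH takes time \(O(\kappa)\), uses \(o(S)\) bits except with probability \(e^{-\Omega(n)}\), and ends with*
\[
I(f;N^*\mid W)\le2r+o(1).
\]

**Proof.** *Resources.* The time is \(O(C)\) in Case I and \(O(\nu_2)\) in Case II. In each case this is \(O(\kappa)\). Since \(\sum_x\mu(x)p_x\le M\), each probe adds at most \(KM\) to \(\mu(B)\). There are \(O(\ln n)\) probes. Hence the number of stored samples is dominated by a Poisson variable of mean \(O(KM\ln^2n)\). Each sample takes \(O(n)\) bits, including a tag for the instruction that stored it. In both cases \(Kn^2\ln^4n=o(S)\), and the Poisson tail bound gives the claim about memory.

*A short round.* Let \(N\) be the complete negative run during line 10. After that line \(W\) contains the part of \(N\) in \(B\), and the rest of \(N\) is fresh. So \(I(f;N\mid W)\le m\) by Lemma 3(a). By (5), the round ends with
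\[
m_{\rm new}\le r+m/k. \tag{6}
\]

*A long round.* Let \(N\) be the complete negative run during line 4. Let \(W_i,B_i,m_i\) be the values after \(i\) passes through lines 6–8, and let \(N^i\) be the part of \(N\) outside \(B_i\).

The algorithm has inspected \(U\) and \(N\) only inside the watched set, and each addition to that set is determined by the record before it is opened. Poisson counts on disjoint sets are independent. By induction, the parts of \(U\) and \(N\) outside \(B_i\) are fresh for \(W_i\), and remain so after the next probe.

Define
\[
J_i=H(f\mid W_i,N^i)-H(f\mid W_i,N).
\]
This is the information that the missed negative samples inside \(B_i\) would still supply. Line 4 makes \(J_0=0\). By Lemma 3(a),
\[
I(f;N\mid W_i)=I(f;N^i\mid W_i)+J_i\le m_i+J_i .
\]
The probe has \(\tau k=3\), so (5) gives
\[
m_{i+1}\le r+(m_i+J_i)/3. \tag{7}
\]

Let \(W'\) be the record after the probe, and let \(\Gamma=B_{i+1}\setminus B_i\). The monotonicity in Lemma 4, with \(Z=(W_i,N^i)\), gives
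\[
H(f\mid W',N^i)-H(f\mid W',N)\le J_i .
\]
Lemma 3(b), with \(Z=(W',N^{i+1})\), gives
\[
H(f\mid W_{i+1},N^{i+1})\le H(f\mid W',N^i)+e^{-C/2}(m_i-m_{i+1}).
\]
Lemma 3(c), with \(Z=(W',N)\) and \(\lambda=\ln(KM)\), gives
\[
H(f\mid W_{i+1},N)\ge H(f\mid W',N)-C(\lambda r+1).
\]
Together these show that
\[
J_{i+1}\le J_i+e^{-C/2}(m_i-m_{i+1})+C(\lambda r+1).
\]
The middle terms telescope. For all \(i\le C\) we therefore have
\[
J_i\le J^*:=e^{-C/2}m_0+C^2(\lambda r+1).
\]
Now iterate (7). Since \(\lambda=O(C^2)\) and \(3^{-C}\le e^{-C/2}/2\),
\[
m_C\le3^{-C}m_0+(3r+J^*)/2\le e^{-C/2}m_0+O(C^4)(1+r). \tag{8}
\]

*All rounds.* Initially \(m\le M\). In Case I we have \(e^{-2C^2}M\le1\), so by (8) the long rounds leave \(m=O(C^4)(1+r)\). By (6), five short rounds then leave
\[
m\le \frac{rC}{C-1}+O(1/C)(1+r)\le2r+o(1).
\]
In Case II, (6) gives \(m\le2r+M/n^2\) directly. After line 12, Lemma 3(a) gives \(I(f;N^*\mid W)\le m\). ∎

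## 7. Data Efficiency

The algorithms of this section stop and output \(g\) if they would exceed \(S/2\) bits, or if they meet data that have probability zero under their prior.

**Theorem 1.** *Fix \(0<\gamma\le1\) and assume (1), with \(n\) large in terms of \(\gamma\). For every domain of size \(n\), every prior, and every \(t\ge1\), some deterministic \(S\)-bit algorithm reads \(O_\gamma(\kappa t)\) samples and has expected error at most*
\[
(1+\gamma)R(t)+o(1)/t .
\]

**Proof.** If \(t\le n\), store all the samples. Otherwise take \(t_0=2t\) and measure errors by \(\mu\). Find \(g\) by Lemma 1 with \(\ell=n\), and store a labelled positive run \(Q\) of length 1. Let \(G\) be the event \(\mu(A)\le M\). Run WATCH with the law of \(f\) given \(g\), \(Q\) and \(G\) as its prior.

Under this prior, let \(\rho\) be the least expected error of a prediction of \(f\) from \(N^*\). A prediction of \(f\) also predicts \(A\), so \(r\le\rho\). Together \(Q\) and \(N^*\) form a complete sample of Poisson size with mean \(2t\). Hence
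\[
\mathbb E[\rho\,\mathbf 1_G]\le t_0\bigl(R(t)+e^{-\Omega(t)}\bigr)=t_0R(t)+o(1). \tag{9}
\]

Put \(\beta=\gamma/2\) and \(\tau=96/\beta^2\). Store one more labelled positive run \(P_a\), with \(a\le\tau\) chosen by the labelled form of (4) for \(Z=W\) and \(N=N^*\). Let \(p_{xy}\) be the probability that \(f(x)=y\) given \((W,P_a)\), and let \(p'_{xy}\) be the same probability given \(N^*\) as well. At each \(x\), output a label \(\hat y\) that maximizes \(p_{xy}\).

Let \(\delta_x=\sum_y|p_{xy}-p'_{xy}|\). The term with \(y=g(x)\) is at most the sum of the others. By the Cauchy–Schwarz inequality, \(\delta_x^2\le16\sum_{y\ne g(x)}\psi(p'_{xy},p_{xy})\). Lemma 5 and (4) now give
\[
\mathbb E\sum_x\mu(x)\delta_x^2\le16(2\rho+o(1))/\tau .
\]
Let \(y^*\) maximize \(p'_{xy}\), and put \(\epsilon_x=1-p'_{xy^*}\). Then \(\mathbb E\sum_x\mu(x)\epsilon_x\le\rho\). If \(\hat y\ne y^*\), then \(p_{xy^*}\le1/2\), so \(\epsilon_x+\delta_x\ge1/2\). In that case
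\[
p'_{xy^*}-p'_{x\hat y}\le\delta_x\le2\delta_x(\epsilon_x+\delta_x)\le\beta\epsilon_x+3\delta_x^2/\beta .
\]
The conditional expected error is thus at most \((1+2\beta)\rho+o(1)\).

It remains to count the exceptional events. The output differs from \(g\) only where \(A\) has posterior probability at least \(1/2\), a set of mass at most \(2M\). Outside \(G\) the error is therefore at most \(3\mu(A)\), which contributes \(o(1)\) by Lemma 1. On \(G\), exhausted memory contributes at most \(Me^{-\Omega(n)}\). The sample cutoff contributes at most \(t_0e^{-\Omega(t_0)}\). Apply (9), divide by \(t_0\), and fix a tape that does at least as well as the average. ∎

Identification needs one more step, because a decoder that fails with constant probability might seem to leave entropy of order \(n\). For negative samples this cannot happen. We use the Poisson Poincaré inequality (Last and Penrose, 2018, Theorem 18.7): if \(N\) has independent Poisson coordinates with means \(\lambda_x\), and \(\Phi(N)\) is square integrable, then
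\[
\operatorname{Var}\Phi(N)\le\sum_x\lambda_x\,\mathbb E\bigl(\Phi(N+x)-\Phi(N)\bigr)^2 .
\]
Variance bounds are used similarly in converses to channel coding theorems (Polyanskiy and Verdú, 2014).

**Lemma 6.** *Let \(u\ge3\). Suppose that every \(f\) in the support of the prior has \(\mu(A_f)\le u\), and that one decoder finds each such \(f\) from \(N_{1/3}\) with probability at least \(1/2\). Then \(H(f\mid N_1)\le12\ln u\) and \(\operatorname{err}(N_1)\le72\ln u\).*

**Proof.** For \(1/3\le b\le1\), let \(\Lambda\) be minus the logarithm of the posterior probability of the target given \(N_b\). Put \(h(b)=\mathbb E\Lambda=H(f\mid N_b)\) and \(V=\mathbb E\operatorname{Var}(\Lambda\mid f)\).

Apply the decoder to a random thinning of \(N_b\), and let \(E\) be the event that it succeeds. Conditioning on \(N_b\) and on the decoder's output shows that \(\mathbb E[\Lambda\mathbf 1_E]\le\max\varphi=1/e\). Since \(\Pr(E\mid f)\ge1/2\), the Cauchy–Schwarz inequality gives
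\[
\mathbb E[\Lambda\mid f]\le\mathbb E[\Lambda\mid f,E]+\sqrt{\operatorname{Var}(\Lambda\mid f)} .
\]
Averaging over \(f\) yields \(h(b)\le1+\sqrt V\).

One more negative sample at \(x\notin A_f\) divides the posterior probability of \(f\) by \(q_x\). The Poincaré inequality therefore gives \(V\le\mathbb E\sum_x\mu(x)q_x\ln^2q_x\). Let \(\lambda=2\ln u\). By separating the cases \(q\ge e^{-\lambda}\) and \(q<e^{-\lambda}\), we find that
\[
q\ln^2q\le\lambda\varphi(q)+2(1-q)\lambda^2e^{-\lambda}.
\]
Lemma 2 now gives \(V\le-\lambda h'(b)+5\).

Suppose that \(h(2/3)>6\lambda\). Then \(h>10\) on \([1/3,2/3]\), and there \(-\lambda h'\ge(h-1)^2-5\ge h^2/2\). So \((1/h)'\ge1/(2\lambda)\), which forces \(h(2/3)\le6\lambda\), a contradiction. Hence \(h(1)\le h(2/3)\le12\ln u\).

Finally, some \(b\in[2/3,1]\) has \(-h'(b)\le36\ln u\). As \(\min(p,q)\le2\varphi(q)\), we get \(\operatorname{err}(N_1)\le\operatorname{err}(N_b)\le72\ln u\). ∎

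**Theorem 2.** *Under (1), every domain of size \(n\) has \(T_S=O(\kappa T)\).*

**Proof.** If \(T\le n\), store all the samples. Otherwise, by voting over repeated trials, choose \(t_0=O(T)\) so that an unrestricted decoder finds every \(f\) with probability \(0.99\) from the samples of time \(1/3\). Fix a prior.

We first show how to shrink a list of at most \(2^\ell\) candidates containing \(f\), where \(1\le\ell\le n\). Put \(u=10(\ell+1)\ln(\ell+1)\), which is at most \(M\). Find \(g\) by Lemma 1, and store a labelled positive run \(Q\) of length \(1/3\). Let \(G\) be the set of candidates \(f'\) such that

* \(\mu(A_{f'})\le u\), and
* the decoder, given this \(Q\) and a new negative run of length \(1/3\) for \(f'\), outputs \(f'\) with probability at least \(1/2\).

The target violates the first condition with probability at most \(0.01\), by Lemma 1. It violates the second with probability at most \(0.02\), by Markov's inequality.

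Run WATCH with the law of \(f\) given \(g\), \(Q\) and \(f\in G\) as its prior. Lemma 6 applies to this prior. With Lemma 5 it gives
\[
H(f\mid W)\le H(f\mid N^*)+I(f;N^*\mid W)=O(\ln u).
\]
By Markov's inequality, with probability \(0.99\) the target has posterior probability at least \(u^{-c}\), for an absolute constant \(c\). The candidates with this property form the new list. It has \((\ell+1)^{O(1)}\) members, and the whole step fails with probability at most \(0.05\).

Apply this step to \(\mathcal F\). Apply it again to the resulting list, using the law of \(f\) given that list and given that \(f\) belongs to it. At most \((\ln n)^{O(1)}\) candidates remain. For a further time \(1/3\), keep one bit per candidate to record whether it has been contradicted. Then output the survivor that was most probable beforehand. All survivors have the same likelihood, so this rule succeeds at least as often as the decoder. The total probability of success is at least \(0.89-o(1)\), and the time is \(O(\kappa)\).

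For each prior we can fix the tape and obtain a deterministic program with this success probability. There are finitely many programs of the given length and memory. By the minimax theorem, some mixture of them succeeds with probability at least \(2/3\) for every \(f\). By Carathéodory's theorem, \(2^n+1\) programs suffice in the mixture. Storing the choice brings the memory to at most \(S/2+n+1\) bits. ∎

## 8. Constructing a Hard Domain

We now build a domain with many levels. The useful samples at each level can be recognized only after the previous level has been solved. An observer who saves everything can use the same samples for all levels. One who does not must wait again at each level. The construction combines pointer chasing (Nisan and Wigderson, 1993), the bounded storage idea of Maurer (1992), and the sketch-and-extract method of Dodis, Ostrovsky, Reyzin, and Smith (2008).

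Assume \(\kappa\ge80\). In this section and the next, set
\[
d=\lfloor\kappa/4\rfloor,\quad w=2^d,\quad b=\lceil6\log_2S\rceil,\quad K=2^b,\quad s_j=(wb)^{d+1-j}\quad(1\le j\le d).
\]
Then \(d\ge20\). Also \(4ds_1\le n\), because \(d^2\le(\ln n)/16\) and \(d\log_2b\le(1/4+o(1))\log_2n\).

**Points.** Level \(j\) consists of \(s_j\) *groups*. Each group has \(w\) *rows*, and each row has \(K\) points.

**Parameters.** Level \(j\) has a *secret* \(\sigma_j\in[w]^{s_j}\), which we also regard as an element of the field with \(2^{ds_j}\) elements. For \(j<d\) it has a *seed* \(\alpha_j\) in the same field. Under the prior, all secrets and seeds are independent and uniform.

**Labels.** One point in each row is *live*. The positions of the live points at level \(j\) form a string \(z_j\) of \(s_jwb\) bits. The string \(z_1\) is fixed, and \(z_{j+1}\) consists of the first \(s_j=s_{j+1}wb\) bits of the product \(\alpha_j\sigma_j\). The live point in row \(\sigma_j(i)\) of group \(i\) is the *witness* of that group. Witnesses have label 0, other live points have label 1, and all remaining points in the rows have label 0.

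**Header.** Colour \([w]^{s_j}\) greedily so that distinct words at Hamming distance at most \(s_j/10\) have different colours. This takes at most \(2^{s_j}w^{s_j/10}\le w^{0.15s_j}\) colours. The *header* lists all the seeds and the colours of all the secrets. Each bit of the header is the label of \(K\) further points.

The parameters, and likewise the header, take at most \(4ds_1\le n\) bits. Add points with label 0 until the number of points is a power of two, and call the resulting set \(X_0\). Then \(|X_0|\le4n^2K\le K^2\le2^n\). Index \(X_0\) by the leading bits of \(x\in\{0,1\}^n\), and let \(D\) be uniform. The other bits of \(x\) are independent of everything else and may be counted as part of the tape. Put \(t_0=20|X_0|\).

**Lemma 7.** *For every choice of parameters, \(t_0\) samples determine the parameters except with probability \(K^{-3}\).*

**Proof.** A given set of \(s\) points is missed entirely with probability at most \(e^{-20s}\). So some header bit is missed with probability at most \(ne^{-20K}\). More than \(s_j/10\) witnesses at level \(j\) are missed with probability at most \(2^{s_j}e^{-2s_j}\le2^{-s_j}\). As \(s_j\ge wb\), these probabilities sum to less than \(K^{-3}\).

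Suppose that none of these events occurs, and that \(z_j\) is determined. Each observed witness is then a live point with label 0, and reveals one symbol of \(\sigma_j\). These symbols and the colour determine \(\sigma_j\), and hence \(z_{j+1}\). The lemma follows by induction. ∎

In particular, different parameters give different functions.

## 9. The Minimum Number of Samples Required

**Theorem 3.** *Assume (1) and \(\kappa\ge80\). The domain of Section 8 has size \(n\) and consists of Boolean functions under the uniform distribution. It satisfies*
\[
T\le t_0,\qquad L(f)\le2t_0\ \text{ for every }f,\qquad R(t_0)=o(1)/t_0 .
\]
*Under its prior, every \(S\)-bit algorithm that reads at most \(\kappa t_0/3000\) samples identifies \(f\) with probability \(o(1)\), and has expected error at least \((10-o(1))/t_0\).*

When \(\kappa<80\), the trivial bound \(T_S\ge T\) is already of order \(\kappa T\). Theorems 2 and 3 therefore prove (2). Theorem 3 also shows that the factor \(\kappa\) in Theorem 1 has the right order.

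**Proof.** The three displayed bounds follow from Lemma 7, applied to successive blocks of \(t_0\) samples in the case of \(L(f)\). Distinct functions differ on measure at least \(1/|X_0|=20/t_0\). An output with error below \(10/t_0\) thus identifies \(f\), and it suffices to bound the probability of identification.

Fix the tape. Let each point of \(X_0\) occur at the times of an independent Poisson process of rate 1, during \(d\) *periods* of length \(1/16\). The algorithm needs at most \(d|X_0|/32\) samples, so with probability \(1-o(1)\) it finishes within these periods. Its *configuration* is its state together with the number of samples it has read. This takes at most \(2S\) bits. A given point is absent from all \(d\) periods with probability \(e^{-d/16}\ge w^{-0.1}\).

Let \(E_j\) be the experiment in which, for each \(i\le j\), the witnesses of level \(i\) are erased from the stream during periods \(1,\dots,i-1\). Thus \(E_1\) is the true experiment. We show that the algorithm fails in \(E_d\), and that it cannot distinguish \(E_j\) from \(E_{j+1}\).

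*Step 1: In \(E_j\), the secret \(\sigma_j\) is hidden through period \(j\).* Let \(Y_j\) consist of

* all secrets except \(\sigma_j\), and all seeds except \(\alpha_j\);
* the colour of \(\sigma_j\);
* the samples at level \(j\) in periods \(1,\dots,j\) of \(E_j\), with their times.

Note that \(Y_j\) determines \(z_j\). Let \(V\) be the set of groups at level \(j\) whose witness occurs in period \(j\). It is independent of the parameters, and
\[
\Pr(|V|>s_j/2)\le2^{s_j}16^{-s_j/2}=2^{-s_j}.
\]
Let \(Y'_j\) be a blank symbol on this event, and equal \(Y_j\) otherwise.

Ignore the colour for a moment. Given \(V\), the groups are independent. In a group outside \(V\), the secret symbol is uniform over the rows whose live point has not occurred. Their number is \(1+\operatorname{Bin}(w-1,\theta)\), where \(\theta\ge w^{-0.1}\). The best guess of this symbol succeeds with probability
\[
\mathbb E\,\frac1{1+\operatorname{Bin}(w-1,\theta)}\le\frac1{w\theta}\le w^{-0.9}.
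\]
Without the colour, then, \(\sigma_j\) can be guessed from \(Y'_j\) with probability at most \(w^{-0.45s_j}\). Revealing the colour multiplies this by at most the number of colours. So \(\sigma_j\) can be guessed from \(Y'_j\) with probability at most
\[
w^{-0.3s_j}\le2^{-6s_j}. \tag{10}
\]

*Step 2: The positions at level \(j+1\) are hidden.* We use the leftover hash lemma with side information (Dodis et al., 2008, Lemma 2.4). Suppose that \(\sigma\) can be guessed from \(Y\) with probability at most \(\varepsilon\), and that an independent universal hash function with \(s\) output bits is applied to \(\sigma\). Then its value, jointly with the function and \(Y\), is within total variation \(\frac12\sqrt{2^s\varepsilon}\) of an independent uniform string.

Multiplication by \(\alpha_j\) followed by truncation is universal, and \(\alpha_j\) is independent of \((\sigma_j,Y'_j)\). By (10), \(z_{j+1}\) is within \(2^{-2s_j}\) of uniform, jointly with \((\alpha_j,Y'_j)\). Consider any row at level \(j+1\) that is selected by \(Y_j\). Its live position can be guessed from \(Y_j\), \(\alpha_j\) and the live positions of all other rows at that level with probability at most
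\[
1/K+2^{-2s_j}+2^{-s_j}\le3/K. \tag{11}
\]

*Step 3: Erasing a hidden witness is not noticed.* Pass from \(E_j\) to \(E_{j+1}\) one group at a time. Fix a group at level \(j+1\), and let \(z\in[K]\) be the position of its witness within its row. Every point of this row has label 0.

Let \(\xi_v\) be the set of arrival times at position \(v\) of the row during periods \(1,\dots,j\), before erasure. Let \(Z\) be the name of the row together with the rest of the stream in these periods. The \(\xi_v\) are independent of each other and of \((f,Z)\).

The variable \(Z\) can be generated from the information allowed in (11). Indeed, that information contains the header and the samples at level \(j\), and it determines all labels at the other levels. Therefore
\[
\mathbb E\max_v\Pr(z=v\mid Z)\le3/K .
\]

Fix \(Z\). The configuration \(\Sigma\) after period \(j\) is a function of \(\xi_1,\dots,\xi_K\). Erasing position \(v\) has the same effect on its law as conditioning on \(\xi_v=\varnothing\). Let \(\Delta_v\) be the total variation distance that this causes. By Pinsker's inequality,
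\[
I(\Sigma;\xi_v)\ge2\Pr(\xi_v=\varnothing)\,\Delta_v^2\ge2\Delta_v^2/w .
\]
By independence, \(\sum_vI(\Sigma;\xi_v)\le H(\Sigma)\le2S\). Hence \(\sum_v\Delta_v^2\le Sw\) for every \(Z\). Since \(w\le n\) and \(K\ge S^6\ge Sn^{10}\),
\[
\mathbb E\,\Delta_z^2\le3Sw/K\le3n^{-9}.
\]
Erasing this witness thus changes the joint law of \((f,\Sigma)\) by at most \(2n^{-4}\) in total variation. Given \((f,\Sigma)\), the later periods have the same law with or without the erasure.

*Step 4: The last level.* There are at most \(n\) groups in all. So the probabilities of success in \(E_1\) and \(E_d\) differ by at most \(2n^{-3}\). In \(E_d\) the whole stream can be generated from \(Y_d\). By Step 1, the algorithm then finds \(\sigma_d\) with probability at most \(2^{-6s_d}+2^{-s_d}=o(1)\). ∎

## 10. The Average Number of Samples Required

The number \(T\) reflects the hardest members of a class. We now compare a single algorithm with \(L(f)\) for each target separately. Following Gold (1967), the algorithm runs forever and always holds a guess. Its *convergence time* is the number of samples after which the guess is \(f\) permanently.

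**Theorem 4.** *Under (1), every domain of size \(n\) has an \(S\)-bit algorithm whose expected convergence time is \(O(\kappa L(f))\) for every \(f\in\mathcal F\). If \(\kappa\ge80\), there is a domain of size \(n\) in which every \(S\)-bit algorithm has expected convergence time \(\Omega(\kappa L(f))\) for some \(f\).*

**Proof.** Let \(\mathcal F_j=\{f:L(f)\le2^j\}\). By Markov's inequality, \(3\cdot2^j\) samples identify each member of \(\mathcal F_j\) with probability at least \(2/3\). Phase \(j=0,1,\dots\) lasts \(c\lceil\kappa\rceil2^j\) samples, for a suitable integer constant \(c\ge3\), and runs the algorithm of Theorem 2 for \(\mathcal F_j\). The phase also records whether the current guess, a member of \(\mathcal F\), has been contradicted. If it has, the output of the phase becomes the guess, provided that it lies in \(\mathcal F\). All of this fits in \(S\) bits, and a correct guess is never abandoned.

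Every \(f'\ne f\) in \(\mathcal F\) has error at least \(1/L(f)\), since the samples cannot determine \(f\) before they contradict \(f'\). Once \(2^j\ge L(f)\), a wrong guess therefore survives phase \(j\) with probability at most \(e^{-3}\). Whatever happened earlier, such a phase ends with a correct guess with probability at least \(2/3-e^{-3}>0.6\). The expected convergence time is at most
\[
O(\kappa L(f))\sum_{i\ge0}2^i(0.4)^i=O(\kappa L(f)).
\]

For the converse, take the domain of Theorem 3. If the expected convergence time is at most \(\theta\) for every \(f\), then Markov's inequality gives \(T_S\le\lceil3\theta\rceil\). So \(\theta=\Omega(\kappa t_0)\), while \(L(f)\le2t_0\) for all \(f\). ∎

## 11. Conclusions

In Flanagan's domain, a small representation preserves all the knowledge in the samples. In a general finite domain, no representation of size \(2^{n^{o(1)}}\) need come within a constant factor of optimal data efficiency. The unavoidable loss is nevertheless very small. For noiseless samples from a known distribution, \(n^{2+o(1)}\) bits lose a factor of at most \(O(\sqrt{\log n})\), and (2) gives the worst-case order of the loss for every larger memory up to \(2^n\). The representation that achieves this consists of a reference map, the samples that contradict it, and the confirming samples from a small watched set.

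Our algorithms use the sampling distribution and unrestricted computation. Unlike Flanagan's, they do not halt with certainty that the answer is correct. It remains open whether a comparable bound in terms of \(L(f)\) holds when the distribution is unknown, and for which domains the watched set can be maintained in polynomial time.
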